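# A SHORT PROOF OF GLOBAL CONVERGENCE FOR DERIVATIVE-FREE TRUST-REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn, Scheinberg, and Vicente showed that their derivative-free trust-region method drives the second-order stationarity measure to zero along the whole sequence of iterates, even if steps are accepted on simple decrease. We give a short direct proof. A single inequality yields the liminf-type and lim-type theorems, at first and at second order. It needs no lower bound on the trust-region radius and no separate treatment of simple decrease.

The criticality step in the 2006 preprint has a defect that is absent from the journal version. We give a counterexample to the preprint's statement and identify exactly the runs for which it holds.

**Keywords:** Derivative-free optimization, trust regions, criticality step, second-order stationarity.

**AMS Subject Classification:** 65K05, 90C30, 90C56.

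## 1. Introduction

When derivatives are unavailable, a trust-region method must build its models from function values, and the radius then governs the accuracy of the model as well as the length of the step. The framework of Conn, Scheinberg, and Vicente [4, 5] allows inaccurate models at many iterations and accepts steps on simple decrease. Its main result [4, Theorem 7.2] is that

$$\max\{\|\nabla f(x_k)\|,\,-\lambda_{\min}(\nabla^2 f(x_k))\}\;\longrightarrow\;0 .$$

The proof in [4] first reaches a liminf-type theorem through a proposition and eight lemmas. It then argues by contradiction with two interlaced subsequences, and a further contradiction argument excludes simple-decrease steps between them. The journal version [5] and the book [6, Chapter 10] also pass through the liminf and the two subsequences. Shorter recent analyses, such as [2], remove the criticality step and simple decrease, and bound the time needed to find one nearly first-order critical point.

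Our proof rests on one observation. Some iterations, which we call checkpoints, show by their outcome that the true stationarity measure is at most a multiple of the radius. Between checkpoints, every move multiplies a small radius by a fixed factor greater than one. An iterate is therefore close to the next checkpoint and inherits its bound. Steps that give only simple decrease occur at checkpoints, so they never have to be examined. This proves Theorems 5.1, 5.2, 7.1, and 7.2 of [4] together, along with the variants stated without proof in its Remarks 5.1 and 7.1.

One qualification is unavoidable. The criticality step printed in [4] can shrink the radius on the evidence of an inaccurate model, and those theorems are then false (Example 6.1). For the corrected criticality step of [5], we need no additional hypothesis. For the step printed in [4], we prove the main theorem under a condition that is also necessary, so every run for which its conclusion is true is covered.

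The ingredients have precedents. Forced increase of the radius gives second-order criticality of all limit points in [3, Theorem 6.6.8], and a geometric sum of radii appears in [4, (36)]. Comparing an iterate with the next unsuccessful one is a known device in first-order direct search [8, 9]. It is also used in [7, Theorem 2], which is the argument closest to ours. Bounding the decrease by a power of the radius follows [1, 2], and bounding a radius by the last successful one follows [5]. What we add is a choice of checkpoints that makes this comparison work at second order, in the presence of a criticality step, inaccurate models, and successful iterations that do not enlarge the radius.

Sections 2 and 3 collect the conditions on the function, the steps, and the models. Section 4 states the method and Section 5 proves its convergence. Section 6 examines the criticality step of [4].

## 2. The trust-region setting

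Let $q\in\{1,2\}$ be the order of stationarity sought for $f:\mathbb{R}^n\to\mathbb{R}$. Norms are Euclidean or spectral, and $B(x;r)$ is a closed ball. Given $x_0$ and $\Delta_{max}>0$, put

$$L(x_0)=\{x: f(x)\le f(x_0)\},\qquad L_{enl}(x_0)=\bigcup_{x\in L(x_0)}B(x;\Delta_{max}).$$

**Assumption 2.1.** *The function $f$ is bounded below on $L(x_0)$ and is of class $C^q$ on an open set containing $L_{enl}(x_0)$. Its $q$-th derivative is Lipschitz continuous on $L_{enl}(x_0)$, with constant $\kappa_L$.*

**The stationarity measure.** Define

$$\sigma(x)=\begin{cases}\|\nabla f(x)\| & \text{if } q=1,\\ \max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\} & \text{if } q=2,\end{cases}$$

and define $\sigma^m(x)$ in the same way for a model $m$. Rayleigh quotients give $|\lambda_{\min}(A)-\lambda_{\min}(A')|\le\|A-A'\|$ for symmetric matrices. Hence the measure changes by at most the larger of the changes in the gradient and in the Hessian.

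**The step.** Iteration $k$ uses a radius $\Delta_k$ and a model $m_k$ whose gradient, Hessian, and measure at $x_k$ are $g_k$, $H_k$, and $\sigma_k^m$. The decrease predicted for a step $s_k$ is $\mathrm{pred}_k=m_k(x_k)-m_k(x_k+s_k)$.

**Assumption 2.2.** *There are constants $\kappa_{bhm},\kappa_d>0$ such that, for all $k$, we have $\|H_k\|\le\kappa_{bhm}$, $\|s_k\|\le\Delta_k$, and*

$$\mathrm{pred}_k\;\ge\;\kappa_d\|g_k\|\min\{\|g_k\|/\kappa_{bhm},\,\Delta_k\}. \tag{1}$$

*If $q=2$, then also*

$$\mathrm{pred}_k\;\ge\;-\kappa_d\,\lambda_{\min}(H_k)\,\Delta_k^2. \tag{2}$$

For quadratic models, (1) and (2) follow from a fixed fraction of the Cauchy and eigenstep decreases. Indeed, a step of length $t=\min\{\|g_k\|/\kappa_{bhm},\Delta_k\}$ along $-g_k$ lowers the model by at least $t\|g_k\|-\kappa_{bhm}t^2/2\ge t\|g_k\|/2$. A suitably signed eigenvector of length $\Delta_k$ lowers it by at least $-\lambda_{\min}(H_k)\Delta_k^2/2$. For other models, [4] imposes such bounds directly.

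## 3. Conditions on the models

The method has a procedure that improves models and *certifies* them as fully linear ($q=1$) or fully quadratic ($q=2$) on balls $B(x;r)$. Here $x\in L(x_0)$ and $0<r\le R$, for a fixed $R\ge\Delta_{max}$. A certified model satisfies

$$\|\nabla^i f(y)-\nabla^i m(y)\|\;\le\;\kappa_e\,r^{\,q+1-i},\qquad y\in B(x;r),\quad i=0,\dots,q, \tag{3}$$

where $i=0$ refers to function values. The constant $\kappa_e$ is any common upper bound for the error constants of [4, Definitions 3.1 and 3.2].

**Lemma 3.1.** *Under Assumption 2.1, there is a constant $\kappa_\sigma$ such that every model certified on $B(x;r)$ satisfies*

$$\sigma(x)\le\sigma^m(x)+\kappa_\sigma r. \tag{4}$$

*If this model also satisfies $\|\nabla^2m(x)\|\le\kappa_{bhm}$, then*

$$\sigma(y)\le\sigma(x)+\kappa_\sigma\|y-x\|\qquad\text{for all } y\in B(x;\Delta_{max}). \tag{5}$$

*Proof:* By (3), the errors in the derivatives of orders $1,\dots,q$ are at most $\kappa_e\max\{1,R\}\,r$, which gives (4). For $q=1$, (5) follows from Assumption 2.1. For $q=2$, we have $\|\nabla^2f\|\le\kappa_{bhm}+\kappa_eR+\kappa_L\Delta_{max}$ on $B(x;\Delta_{max})$. Thus both $\nabla f$ and $\nabla^2 f$ are Lipschitz continuous on this ball, with constants independent of $x$. ∎

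## 4. The derivative-free trust-region method (first and second order)

Iteration $k$ receives a point $x_k$, an incoming radius $\Delta_k^{in}$, and an incoming model whose measure at $x_k$ is $\sigma_k^{in}$. The symbols $m_k$, $\sigma_k^m$, and $\Delta_k$ always refer to the values after the criticality step.

**Algorithm 4.1.**

**Step 0 (initialization):** Choose $x_0$, a model, and $\Delta_0^{in}\in(0,\Delta_{max}]$. Fix $\eta_1\in(0,1)$, $\eta_0\in[0,\eta_1]$, $\alpha,\gamma\in(0,1)$, $\gamma_{inc}>1$, $\epsilon_c>0$, and $\mu>\beta>0$. Perform Steps 1–3 for $k=0,1,\dots$.

**Step 1 (criticality step):** If $\sigma_k^{in}>\epsilon_c$, keep the incoming model and radius as $m_k$ and $\Delta_k$. Otherwise choose a first trial radius $r\in(0,R]$ and run the following loop.

> Improve the model $m$, if necessary, until it is certified on $B(x_k;r)$. Exit if $r\le\mu\sigma^m(x_k)$. Otherwise *reject* $r$, replace it by $\alpha r$, and repeat.

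Let $m_k$ and $r_k$ be the model and radius at exit, and choose $\Delta_k$ with

$$\min\{r_k,\Delta_k^{in}\}\;\le\;\Delta_k\;\le\;\min\{\mu\sigma_k^m,\Delta_k^{in}\}. \tag{6}$$

**Step 2 (step calculation):** Compute $s_k$ and $\rho_k=(f(x_k)-f(x_k+s_k))/\mathrm{pred}_k$.

**Step 3 (updates):** There are three cases.

- *Successful iteration:* $\rho_k\ge\eta_1$. Accept the step, setting $x_{k+1}=x_k+s_k$. If $\Delta_k<\beta\sigma_k^m$, set $\Delta_{k+1}^{in}=\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}$. Otherwise choose any $\Delta_{k+1}^{in}\in[\Delta_k,\Delta_{max}]$.
- *Reducing iteration:* $\rho_k<\eta_1$ and $m_k$ is certified on $B(x_k;\Delta_k)$. Set $\Delta_{k+1}^{in}=\gamma\Delta_k$. Accept the step if $\rho_k>\eta_0$, and otherwise set $x_{k+1}=x_k$.
- *Model-improving iteration:* $\rho_k<\eta_1$ and $m_k$ is not certified on $B(x_k;\Delta_k)$. Set $x_{k+1}=x_k$ and $\Delta_{k+1}^{in}=\Delta_k$, and improve the model.

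In the first two cases the next incoming model is arbitrary.

Let $\mathcal S$ be the set of successful iterations and $\mathcal S_+=\{k\in\mathcal S:\Delta_k<\beta\sigma_k^m\}$. The reducing iterations are those called acceptable or unsuccessful in [4]. Step 1 ensures $\sigma_k^m>0$, so $\mathrm{pred}_k>0$ and $f(x_k)$ is nonincreasing.

As in [4] (Assumptions 3.2 and 3.4 and Remark 4.1), model improvement is a finite process.

**Assumption 4.1.** *Each certification in Step 1 takes finitely many improvement steps, and every string of consecutive model-improving iterations is finite.*

By (4), a radius $r$ rejected in Step 1 satisfies

$$\sigma(x_k)\le(\mu^{-1}+\kappa_\sigma)\,r. \tag{7}$$

If the loop never exits, then $\sigma(x_k)=0$ and the method has stopped at a critical point. From now on we consider runs with infinitely many iterations.

**The two criticality rules.** Iteration $k$ makes a *cut* if $\Delta_k<\Delta_k^{in}$. The cut is *blind* if no trial radius was rejected at that iteration. Put

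$$b_k=\sup\{\sigma(x_j):\ j\ge k,\ \text{iteration } j \text{ makes a blind cut}\},\qquad \sup\emptyset=0 .$$

The rule of the journal version [5] starts the loop at $r=\Delta_k^{in}$ and takes $\Delta_k=\min\{\max\{r_k,\beta\sigma_k^m\},\Delta_k^{in}\}$. By (6), a loop started at $\Delta_k^{in}$ never makes a blind cut. **For this rule, $b_k=0$ for all $k$.**

The rule of the preprint [4] takes $\Delta_k=\min\{r_k,\Delta_k^{in}\}$. If the incoming model is certified on $B(x_k;\Delta_k^{in})$ and $\Delta_k^{in}\le\mu\sigma_k^{in}$, it exits at once with $r=\Delta_k^{in}$. Otherwise it starts at $r=\alpha\mu\sigma_k^{in}$, which presupposes $\sigma_k^{in}>0$. With $R=\max\{\Delta_{max},\mu\epsilon_c\}$, this gives Algorithms 4.1 and 6.1 of [4].

## 5. Global convergence to first- and second-order critical points

Assumptions 2.1, 2.2, and 4.1 are in force throughout this section. We begin with the effect of sufficient decrease on the radius.

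**Lemma 5.1.** *There is a constant $c>0$ such that $\mathrm{pred}_k\ge c\,\sigma_k^m\Delta_k^q$ for all $k$. Moreover, for each $\eta>0$, we have $\Delta_k\to0$ along any infinite set of accepted steps with $\rho_k\ge\eta$.*

*Proof:* Step 1 ensures $\Delta_k\le M\sigma_k^m$, where $M=\max\{\mu,\Delta_{max}/\epsilon_c\}$. If $\sigma_k^m=\|g_k\|$, then (1) gives

$$\mathrm{pred}_k\ge\kappa_d\min\{(M\kappa_{bhm})^{-1},1\}\,\sigma_k^m\Delta_k,$$

and $\Delta_k\ge\Delta_{max}^{1-q}\Delta_k^q$. Otherwise $q=2$, and (2) gives $\mathrm{pred}_k\ge\kappa_d\sigma_k^m\Delta_k^2$. This proves the first claim.

An accepted step with $\rho_k\ge\eta$ therefore lowers $f$ by at least $\eta c\Delta_k^{q+1}/M$. The second claim follows because $f(x_k)$ is nonincreasing and bounded below. ∎

Call iteration $k$ a **checkpoint** if it makes a cut, is reducing, or belongs to $\mathcal S\setminus\mathcal S_+$.

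**Lemma 5.2.** *There is a constant $\kappa_1$ such that, at every checkpoint with $\Delta_k\le\beta\epsilon_c$, the model $m_k$ is certified on some ball centered at $x_k$ and*

$$\sigma(x_k)\le\kappa_1\Delta_k+b_k .$$

*Proof:* If iteration $k$ makes a cut, then the loop was run, so $m_k$ is certified. For a blind cut, $\sigma(x_k)\le b_k$ by definition. For any other cut, $r_k/\alpha$ was rejected, and $r_k\le\Delta_k$ by (6). Then (7) gives $\sigma(x_k)\le(\mu^{-1}+\kappa_\sigma)\Delta_k/\alpha$.

If iteration $k$ is reducing, then $m_k$ is certified on $B(x_k;\Delta_k)$. By Lemma 5.1 and (3),

$$(1-\eta_1)\,c\,\sigma_k^m\Delta_k^q\;\le\;(1-\rho_k)\,\mathrm{pred}_k\;=\;(f-m_k)(x_k+s_k)-(f-m_k)(x_k)\;\le\;2\kappa_e\Delta_k^{q+1}.$$

Thus $\sigma_k^m$ is at most a constant multiple of $\Delta_k$, and by (4) so is $\sigma(x_k)$.

If $k\in\mathcal S\setminus\mathcal S_+$, then $\sigma_k^m\le\Delta_k/\beta\le\epsilon_c$, so the loop was run. Hence $m_k$ is certified on $B(x_k;r_k)$ with $r_k\le\mu\sigma_k^m$, and (4) gives $\sigma(x_k)\le(1+\kappa_\sigma\mu)\Delta_k/\beta$. ∎

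We now transfer this bound to the other iterations. Let

$$\delta_k=\sup\big(\{\Delta_k\}\cup\{\Delta_j: j\ge k,\ j\in\mathcal S\}\big).$$

**Lemma 5.3.** *There are constants $\kappa_2,\bar\delta>0$ such that, whenever $\delta_k\le\bar\delta$,*

$$\sigma(x_k)\le\kappa_2\,\delta_k+b_k. \tag{8}$$

*Proof:* Put $\Gamma=\gamma_{inc}/(\gamma_{inc}-1)$ and $\bar\delta=\min\{\beta\epsilon_c,\Delta_{max}\}/\max\{\gamma_{inc},\Gamma\}$. Let $\ell\ge k$ be the first checkpoint from $k$ on, with $\ell=\infty$ if there is none.

An iteration $j$ with $k\le j<\ell$ makes no cut, and it is either model-improving or in $\mathcal S_+$. In the first case, neither the point nor the radius changes. In the second, the point moves by at most $\Delta_j\le\delta_k$, and the radius is multiplied by exactly $\gamma_{inc}$, because $\gamma_{inc}\delta_k\le\Delta_{max}$.

The radii of the successful iterations in $[k,\ell)$ thus form a geometric progression with ratio $\gamma_{inc}$, bounded by $\delta_k$. It has finitely many terms, and their sum is at most $\Gamma\delta_k$. By Assumption 4.1, $\ell$ is finite, and

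$$\|x_k-x_\ell\|\le\Gamma\delta_k\le\Delta_{max},\qquad \Delta_\ell\le\gamma_{inc}\delta_k\le\beta\epsilon_c .$$

Lemma 5.2 applies at $\ell$, and so does (5), since $m_\ell$ is certified and $\|H_\ell\|\le\kappa_{bhm}$. As $b_\ell\le b_k$, we obtain

$$\sigma(x_k)\le\sigma(x_\ell)+\kappa_\sigma\Gamma\delta_k\le(\kappa_1\gamma_{inc}+\kappa_\sigma\Gamma)\,\delta_k+b_k. \qquad ∎$$

**Theorem 5.1.** *Let $q\in\{1,2\}$ and let Assumptions 2.1, 2.2, and 4.1 hold. Suppose that $b_k\to0$, which is automatic when the criticality loop starts at the incoming radius. Then*

$$\liminf_{k\to\infty}\sigma(x_k)=0 .$$

*Furthermore,*

$$\lim_{k\to\infty}\sigma(x_k)=0$$

*under either of the following conditions:*

*(i) $\Delta_{k+1}^{in}\le\gamma_{inc}\Delta_k$ for all $k\in\mathcal S\setminus\mathcal S_+$;*

*(ii) $\eta_0>0$.*

*Proof:* By Lemma 5.1, the successful radii are finite in number or tend to zero. Hence (8) shows that $\sigma(x_k)\to0$ along every subsequence on which $\Delta_k\to0$.

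If $\mathcal S$ is finite, the radius is eventually nonincreasing, and by Assumption 4.1 it is multiplied by $\gamma$ infinitely often. Thus $\Delta_k\to0$ and all the claims follow.

If $\mathcal S$ is infinite, then $\sigma(x_k)\to0$ along $\mathcal S$, which gives the liminf. Under (i), $\Delta_k\le\gamma_{inc}\Delta_j$, where $j$ is the last successful iteration before $k$. So $\Delta_k\to0$ along the whole sequence. Under (ii), Lemma 5.1 gives $\Delta_j\to0$, and hence $\sigma(x_j)\to0$, along the accepted steps. This suffices, because $x_k=x_j$ for the first $j\ge k$ at which a step is accepted. ∎

**Remark 5.1.** The liminf statement corresponds to Theorems 5.1 and 7.1 of [4]. Case (i) covers its Theorems 5.2 and 7.2, which forbid any increase of the radius on $\mathcal S\setminus\mathcal S_+$, and also the second-order method of [5]. Case (ii) covers Remarks 5.1 and 7.1 of [4]. In both cases every limit point of $\{x_k\}$ is critical of order $q$, by continuity of $\sigma$.

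## 6. The criticality step of the preprint

If $\sigma(x_k)\to0$, then $b_k\to0$. Under (i) or (ii), the condition $b_k\to0$ is therefore necessary and sufficient for the lim-type conclusion. With the rule of [4], it can fail.

**Example 6.1.** Let $f(x)=x^2/2$ on $\mathbb{R}$, with $q=1$ or $q=2$, and take

$$x_0=\Delta_0^{in}=2,\quad \Delta_{max}=3,\quad \mu=\epsilon_c=1,\quad \alpha=\beta=\tfrac12,\quad \gamma_{inc}=2 .$$

Let the incoming model at $x_k$ be the affine interpolant of $f$ at $x_k$ and $x_k-2$. Its slope is $x_k-1$. Let model improvement return the quadratic interpolant at three points of the ball, which is $f$ itself, and solve the trust-region subproblems exactly. We claim that

$$x_k=1+2^{-k},\qquad \Delta_k^{in}=2^{1-k}.$$

This holds for $k=0$. If it holds at $k$, then $\sigma_k^{in}=2^{-k}\le\epsilon_c$ and $\Delta_k^{in}>\mu\sigma_k^{in}$, so the loop starts at $r=2^{-k-1}$. It exits immediately with $m_k=f$, $\sigma_k^m=x_k>1$, and $\Delta_k=2^{-k-1}$. Then $s_k=-\Delta_k$, $\rho_k=1$, and $\Delta_k<\beta\sigma_k^m$. The step is accepted and the radius is doubled, which proves the claim at $k+1$.

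Every iteration lies in $\mathcal S_+$, and all hypotheses of Theorems 5.1, 5.2, 7.1, and 7.2 of [4] hold. Nevertheless, $x_k\to1$ and $\sigma(x_k)\to1$.

**Remark 6.1.** The gap in [4] comes from using one symbol for two models. The lower bound on the radius (Lemmas 5.4 and 7.5 there) needs $\sigma_k^{in}$ to stay away from zero. The passage from the model to $f$ (Lemmas 5.7 and 7.8) is valid only for $\sigma_k^m$. The argument thus tacitly assumes that $\sigma(x_k)\to0$ along every subsequence on which $\sigma_k^{in}\to0$.

Under (i), this tacit assumption implies $b_k\to0$. Indeed, our proof that $\Delta_k\to0$ does not involve $b_k$, so $\Delta_k^{in}\to0$, and a blind cut under the rule of [4] requires $\alpha\mu\sigma_k^{in}<\Delta_k^{in}$. By (4), the same reasoning gives $b_k\to0$ if the incoming model is certified on $B(x_k;\Delta_k^{in})$ whenever the loop is entered.

## References

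[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, *Convergence of trust-region methods based on probabilistic models*, SIAM J. Optim., 24 (2014), pp. 1238–1264.

[2] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Global convergence of general derivative-free trust-region algorithms to first and second order critical points*, Preprint 06–49, Departamento de Matemática, Universidade de Coimbra, 2006.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points*, SIAM J. Optim., 20 (2009), pp. 387–415.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

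[7] F. Demirci, L. Sabug Jr., U. Fasel, and E. C. Kerrigan, *Quadratic envelope search for evaluation-efficient derivative-free optimization*, arXiv:2611.38216, 2026.

[8] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[9] V. Kungurtsev, F. Rinaldi, and D. Zeffiro, *Retraction based direct search methods for derivative free Riemannian optimization*, arXiv:2202.11052, 2022.
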